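\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\calM}{\mathcal{M}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calS}{\mathcal{S}}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\tril}{tril}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{MUD to First Order: A Short Proof of\\Quadratic Convergence for Momentum Decorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MUD optimizer of Southworth and Thomas whitens a momentum matrix by solving with the lower triangular part of its Gram matrix and rescaling the rows. Their main theorem states that repeated passes converge locally and quadratically in every vector-induced operator norm. We prove this theorem in a few lines, for every matrix norm. The product rule shows that the triangular step has zero derivative at the identity, and the chain rule then handles the rescaling without any estimate. Two optional additions go beyond the theorem: the iteration on $k$ rows terminates after at most $k-1$ passes, and a single pass satisfies an explicit spectral bound for every full-rank input.
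\end{abstract}

\noindent\textbf{Keywords:} MUD, Muon, whitening, fixed-point iteration, quadratic convergence

\section{Introduction}
\label{sec:intro}

Most of the parameters of a transformer are arranged in matrices, and several recent optimizers use this structure by making the rows of each update nearly orthonormal. Muon does so with Newton--Schulz iterations that approximate the polar factor of the momentum \citep{jordan2024muon}. MomentUm Decorrelation (MUD), introduced by \citet{southworth2026mud}, is a cheaper alternative in which a pass needs one Gram matrix and one triangular solve. Its main theoretical guarantee is that a Gram matrix close to the identity converges to the identity quadratically under repeated passes.

The only earlier proof that we know of is the original one \citep[Section~3.3]{southworth2026mud}. It derives an exact formula for the residual of the triangular step and bounds that residual by a Neumann series. It then follows the error through the rescaling, which takes a splitting of the rescaled matrix, an upper bound on the diagonal error, and a lower bound on the diagonal itself. A bound for triangular truncation converts the result into a recursion for the error.

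Two classical ideas suggest a shorter route. A smooth iteration converges quadratically near a fixed point at which its derivative vanishes, as in the textbook treatment of Newton's method \citep[Section~10.1]{ortega1970}. Also, the derivative of the Cholesky factor is found by splitting a symmetric perturbation into two triangular halves; see \citet[Section~3]{murray2016}, who follows \citet{sarkka2013}. Neither idea is new here. Our contribution is the observation that together they make all of the above estimates unnecessary.

Section~\ref{sec:mud} defines the iteration. Section~\ref{sec:analysis} proves the convergence theorem (Theorem~\ref{th:conv}) using only differential calculus, and then shows that its asymptotic constant can be taken independent of the number of passes. Section~\ref{sec:constants} supplies explicit constants, and Section~\ref{sec:discussion} compares the argument with the original.

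\section{MomentUm Decorrelation (MUD)}
\label{sec:mud}

\subsection{Triangular whitening}

Let $M\in\mathbb{R}^{k\times d}$ have rows of unit length, so that $\calG=MM^T$ has unit diagonal. The case $k=1$ is trivial, and $k\ge2$ is fixed throughout. Write $\tril(\calG)$ for the lower triangular part of $\calG$, diagonal included. A MUD pass replaces $M$ by $\tril(\calG)^{-1}M$ and rescales the rows to unit length. On Gram matrices, the rescaling acts by
\[
\Corr(\calB)\coloneqq D^{-1/2}\calB D^{-1/2},\qquad D\coloneqq\diag(\calB),
\]
which is defined and smooth wherever the diagonal of $\calB$ is positive. The iteration analyzed by \citet{southworth2026mud} is therefore
\begin{equation}\label{eq:gram-update}
\calG_{t+1}=\calM(\calG_t)\coloneqq\Corr\Big(\tril(\calG_t)^{-1}\,\calG_t\,\tril(\calG_t)^{-T}\Big).
\end{equation}

\subsection{The error map}

The errors $E_t\coloneqq\calG_t-I$ lie in the vector space $\calS$ of real symmetric $k\times k$ matrices with zero diagonal. For $E\in\calS$, let $L$ denote its strictly lower triangular part, so that
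\[
E=L+L^T,\qquad \tril(I+E)=I+L.
\]
Then \eqref{eq:gram-update} reads $E_{t+1}=F(E_t)$, where
\begin{equation}\label{eq:F}
\calB(E)\coloneqq(I+L)^{-1}(I+E)(I+L^T)^{-1},
\qquad
F(E)\coloneqq\Corr\big(\calB(E)\big)-I.
\end{equation}
Since $\calB(E)$ is symmetric, $F(E)$ lies in $\calS$ whenever it is defined.

\section{Convergence of MUD}
\label{sec:convergence}

\subsection{Analysis}
\label{sec:analysis}

Proposition~\ref{prop:stationary} contains the one computation that is needed. Theorem~\ref{th:conv}, the theorem of \citet{southworth2026mud} stated for an arbitrary norm, follows directly. Corollary~\ref{cor:uniform} then strengthens its conclusion.

\begin{proposition}[The inner step is stationary]\label{prop:stationary}
The map $\calB$ is smooth on $\calS$, with $\calB(0)=I$ and $\calB'(0)=0$.
\end{proposition}
\begin{proof}
Since $\det(I+L)=1$, the entries of $\calB(E)$ are polynomials in those of $E$, and clearly $\calB(0)=I$. For each $E\in\calS$, the product rule gives
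\[
\calB'(0)E=\frac{d}{ds}\bigg|_{s=0}(I+sL)^{-1}(I+sE)(I+sL^T)^{-1}=-L+E-L^T=0.\qedhere
\]
\end{proof}

\begin{theorem}[Local quadratic convergence]\label{th:conv}
Let $\|\cdot\|$ be any norm on $\mathbb{R}^{k\times k}$, for instance a vector-induced operator norm. There are $\epsilon,C>0$ with the following property. If $\calG_0=MM^T=I+E_0$ has unit diagonal and $\|E_0\|\le\epsilon$, then all iterates \eqref{eq:gram-update} are defined, and
\begin{equation}\label{eq:quadratic}
\|E_{t+1}\|\le C\|E_t\|^2\le\tfrac12\|E_t\|\qquad\text{for all }t\ge0.
\end{equation}
Consequently $\calG_t\to I$ and $\|E_t\|\le C^{2^t-1}\|E_0\|^{2^t}$, so that $\calG_t=I+\mathcal{O}(\|E_0\|^{2^t})$.
\end{theorem}
\begin{proof}
The map $\Corr$ is smooth near $I$ and fixes $I$. By Proposition~\ref{prop:stationary} and the chain rule, $F$ is therefore smooth on a neighborhood of some closed ball $\|E\|\le\epsilon$ in $\calS$, with $F(0)=0$ and $F'(0)=0$. Its second derivative is bounded on this compact ball, so Taylor's theorem gives $C>0$ such that
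\[
\|F(E)\|\le C\|E\|^2\qquad\text{for }\|E\|\le\epsilon.
\]
Decrease $\epsilon$ so that $C\epsilon\le\frac12$. Then $F$ maps the ball into itself, so every $E_t$ is defined, lies in the ball, and satisfies \eqref{eq:quadratic}. Finally, $C\|E_{t+1}\|\le(C\|E_t\|)^2$ gives $C\|E_t\|\le(C\|E_0\|)^{2^t}$ by induction.
\end{proof}

This completes the proof of the main theorem, and nothing below is needed for it. Both here and in the original proof, the constant implied by $\mathcal{O}(\|E_0\|^{2^t})$ is $C^{2^t-1}$. It can also be chosen independently of $t$, because each pass completes one step of Gram--Schmidt.

\begin{corollary}[Finite termination and a uniform constant]\label{cor:uniform}
In the setting of Theorem~\ref{th:conv}, $\calG_t=I$ for all $t\ge k-1$. Hence $\|E_t\|\le K\|E_0\|^{2^t}$ for all $t\ge0$, with $K\coloneqq\max(1,C)^{2^k}$.
\end{corollary}
\begin{proof}
Let $\calG$ be symmetric with unit diagonal, and put $T=\tril(\calG)$. Then $\calG e_1=Te_1$ and $T^{-T}e_1=e_1$, so $T^{-1}\calG T^{-T}e_1=e_1$. By symmetry, $\calM(\calG)$ has the block diagonal form $1\oplus H$ whenever it is defined. Since $\calM$ acts separately on the blocks of a block diagonal matrix, induction gives $\calG_t=I_t\oplus H_t$ for $t\le k-1$. The block $H_{k-1}$ is $1\times1$ with unit diagonal, so $\calG_{k-1}=I$, which $\calM$ fixes. For $t<k-1$, use $C^{2^t-1}\le K$.
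\end{proof}

The termination argument needs only that the iterates exist. This holds for every symmetric positive definite (SPD) $\calG_0$ with unit diagonal, since both steps in \eqref{eq:gram-update} are congruences and so preserve positive definiteness.

\subsection{Explicit constants}
\label{sec:constants}

Theorem~\ref{th:conv} asserts only that $\epsilon$ and $C$ exist. When values are wanted, a comparison of quadratic forms provides them. Write $X\preceq Y$ if $Y-X$ is positive semidefinite. The first step below is the classical estimate for symmetric Gauss--Seidel preconditioning \citep[see, e.g.,][]{axelsson1994}. Its underlying identity, and the connection of this preconditioner with MUD, appear in \citet{southworth2026mud}.

\begin{proposition}[Global eigenvalue enclosure]\label{prop:global}
Let $\calG=I+E$ be SPD with unit diagonal, and set $\eta\coloneqq\|L\|_2^2/\lambda_{\min}(\calG)$. Then the eigenvalues of $\calM(\calG)$ lie in $[(1+\eta)^{-1},\,1+\eta]$. In particular, $\|F(E)\|_2\le\eta$.
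\end{proposition}
\begin{proof}
Put $T=I+L$, $\calB=\calB(E)$, and $D=\diag(\calB)$. Expanding gives $TT^T=\calG+LL^T$, and $0\preceq LL^T\preceq\eta\calG$, so $\calG\preceq TT^T\preceq(1+\eta)\calG$. Applying the congruence by $T^{-1}$ and then taking diagonals yields
\[
\calB\preceq I\preceq(1+\eta)\calB,\qquad D\preceq I\preceq(1+\eta)D.
\]
Thus $(1+\eta)^{-1}D\preceq\calB\preceq(1+\eta)D$, and the congruence by $D^{-1/2}$ proves the claim.
\end{proof}

If $\|E\|_2\le\frac12$, then $\lambda_{\min}(\calG)\ge\frac12$, and hence
\[
\|F(E)\|_2\le2\|L\|_F^2=\|E\|_F^2.
\]
Given any norm, choose $\gamma\ge1$ such that $\|X\|\le\gamma\|X\|_2$ and $\|X\|_F\le\gamma\|X\|$ for all $X\in\calS$. Then Theorem~\ref{th:conv} holds with $C=\gamma^3$ and $\epsilon=1/(2\gamma^3)$.

\subsection{Discussion}
\label{sec:discussion}

\textbf{What is removed:}
The proof of Theorem~\ref{th:conv} uses no residual formula, Neumann series bound, truncation constant, or positive definiteness. The largest saving is in the rescaling, which occupies the second half of the original proof. It enters here only as a smooth map that fixes $I$, and its derivative is never computed. The original estimates lead to the explicit bound
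\begin{equation}\label{eq:original}
\|F(E)\|\le\frac{2\|L\|^2}{1-2\|L\|}\qquad\text{for }\|L\|<\tfrac12.
\end{equation}
In the spectral norm, Proposition~\ref{prop:global} improves this by at least a factor of two, since $\lambda_{\min}(\calG)\ge1-2\|L\|_2$.

\textbf{Choice of norm:}
The derivation of \eqref{eq:original} uses $\|XX^T\|\le\|X\|^2$, and also $\|D\|=\max_i|D_{ii}|$ for diagonal $D$. Both hold in the spectral norm, but neither holds in every induced norm; the second characterizes the norms induced by absolute vector norms \citep{bauer1961}. In fact, \eqref{eq:original} can fail in the $\ell^\infty$ operator norm. For $v=(a,a,a,a)^T$ with $0<a\le\frac1{10}$, take
\[
E=\begin{pmatrix}0&v^T\\ v&0\end{pmatrix},
\qquad\text{so that}\qquad
\calB(E)=1\oplus(I_4-vv^T).
\]
Then $\|L\|_\infty=a$, while $\|F(E)\|_\infty=3a^2/(1-a^2)>2a^2/(1-2a)$. The gap is minor, and can be repaired by arguing in the spectral norm and invoking equivalence of norms. It does not arise in Section~\ref{sec:analysis}, because the vanishing of a derivative does not depend on the norm.

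\textbf{Dependence on dimension:}
The constants in Theorem~\ref{th:conv} depend on the norm, and thus on $k$, but not on $d$ or $M$. The same is true of the original theorem, whose constants involve the norm of triangular truncation on $\calS$. In the spectral norm, Proposition~\ref{prop:global} shows that $k$ enters only through that quantity.

\section{Conclusions}
\label{sec:conclusion}

Local quadratic convergence of MUD follows from the cancellation $-L+E-L^T=0$. This makes the triangular step stationary at the identity, and no smooth normalization that fixes the identity can bring back a first-order error. The same proof applies if $L$ is replaced by any linear function of $E$ with $L+L^T=E$, such as $E/2$, since $I+L$ remains invertible near $E=0$. The triangular choice has the further property of terminating within $k-1$ passes. All of these statements concern exact arithmetic, and the effect of rounding on nearly rank-deficient momentum matrices is left for future work.

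\end{document}
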